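# The Exact Rate of Bit Extraction in Piecewise Polynomial Networks of Slightly Superlogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a piecewise polynomial activation function of degree $l\ge2$ that is not a polynomial, and consider networks with $L$ layers and $k$ units. When $\lambda=L/\log k$ is large, the usual layer-by-layer count allows a network with one input to change sign about $l^{L^2/2}$ times. We show that the true maximum is $l^{(1+o(1))L^2/(2\log_l\lambda)}$, provided that $\lambda\to\infty$ and $\lambda^2\log\lambda=o(\log\log k)$. The upper bound needs only $\lambda\to\infty$. In the same range, with the number of parameters $W$ in place of $k$, we find asymptotically the size of the largest set that can be shattered by bit extraction. It follows that in this range the $O(WL^2)$ bound on the VC dimension is tight up to a factor $O(\log\log\log W)$.

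## 1 MOTIVATION

The number of examples needed to train a network is governed by its VC dimension, so one would like to know how much each additional layer adds to it. For networks with $W$ parameters, $L$ layers and a fixed piecewise polynomial activation function, Bartlett, Maiorov and Meir [BMM98] proved an upper bound $O(WL\log W+WL^2)$ and a lower bound $\Omega(WL)$; see also [Sak99]. For piecewise linear activations, Bartlett, Harvey, Liaw and Mehrabian [BHLM19] removed the quadratic term and nearly matched the resulting bound $O(WL\log W)$. For degree $l\ge2$ they left the dependence on depth between linear and quadratic.

The quadratic term is already present when a single parameter varies. In layer $j$ the net inputs have degree about $l^j$, so that layer might split every existing piece into about $l^j$ parts. Multiplying over the layers gives $l^{L^2/2}$ pieces. The same count underlies Telgarsky's bound on oscillations [Tel16]. The lower bounds of [GJ95, KS97, BMM98, BHLM19] are also one-dimensional in nature. They use *bit extraction*: the points are divided into groups, and the labels of each group are stored in one parameter. A basic question is therefore how many bits $L$ layers can read from one real number.

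We answer this question, including the leading constant, in a range of depths where the quadratic term dominates. All logarithms are to base 2 unless marked otherwise. Put

$$
\lambda=\frac{L}{\log k},\qquad \Phi(L,k)=\frac{L^2(\log l)^2}{2\log\lambda}.
$$

Suppose that the activation function has degree $l\ge2$ and is not a polynomial, and that

$$
\lambda\to\infty,\qquad \lambda^2\log\lambda=o(\log\log k). \tag{1}
$$

Then the largest number of sign changes of a one-input network with $L$ layers and $k$ units is $2^{(1+o(1))\Phi(L,k)}$. The factor $l^j$ can really be gained, but only once in every $\log_l\lambda$ layers. If (1) holds with $k=W$, the largest set shattered by bit extraction has $(1+o(1))W\Phi(L,W)$ points. The largest VC dimension then lies between $\Omega(WL^2/\log\lambda)$ and $O(WL^2)$.

Two questions remain open. Our upper bound does not cover arbitrary ways of shattering a set, so a factor of order $\log\lambda=O(\log\log\log W)$ remains undetermined in the VC dimension itself. Also, we do not obtain matching bounds when $\lambda$ grows faster than (1) allows.

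The upper bound uses Wronskians, a classical tool for counting zeros [Pol22] that was applied to arithmetic circuits in [KPT15]. The lower bound builds on Frijio's recent disproof of the $\tau$-conjecture for Newton polygons [Fri26]. The identity behind Lemma 3.1 and the interpolation graph in Lemma 3.2 are his, and he points to a related decomposition in [Cla26]. We need a version with a second argument and a prescribed number of factors, so we give full proofs. Our contribution is to turn such decompositions into a pipelined extraction procedure, and to show that its rate is asymptotically optimal.

## 2 UPPER BOUNDS

We use the networks of [BMM98]. The computation units are arranged in layers, and each may receive edges from the inputs and from any lower layer. The parameters are one weight for each edge and one bias for each unit. The *net input* of a unit is its bias plus the weighted sum of the values it receives. The last layer consists of the output unit, which returns its net input. Every other unit applies a fixed function $\sigma$ to its net input.

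The function $\sigma$ has break-points $t_1<\dots<t_p$ and agrees with a polynomial on each of $(-\infty,t_1),[t_1,t_2),\dots,[t_p,\infty)$. Throughout, **$\sigma$ is not a polynomial, and the largest degree of its pieces is $l\ge2$.** Implied constants and $o(1)$ terms may depend on $\sigma$. We assume $k,W\ge2$, and write $\mathrm{sgn}(u)=1$ for $u\ge0$ and $\mathrm{sgn}(u)=0$ otherwise.

**Definition 1** *A network shatters a finite set $X$ of inputs if every function $X\to\{0,1\}$ is the sign of its output for some choice of parameters. Its VC dimension is the largest size of such a set.*

*The set is shattered by bit extraction if there are a partition $X=X_1\cup\dots\cup X_m$, distinct parameters $\theta_1,\dots,\theta_m$, and fixed values for all other parameters, such that the outputs on $X_i$ depend only on $\theta_i$, and varying $\theta_i$ shatters $X_i$. We write $B(W,L)$ for the largest size of such a set, over networks with at most $W$ parameters and $L$ layers.*

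**Definition 2** *$Z(L,k)$ is the largest $z$ for which some function $f:\mathbf R\to\mathbf R$, computed by a network with at most $L$ layers and $k$ computation units, has alternating signs at points $x_0<x_1<\dots<x_z$.*

In what follows a single point counts as an interval. The first lemma is a standard consequence of Rolle's theorem [Pol22].

**Lemma 2.1** *Let $V$ be a space of real polynomials in one variable, of dimension at most $\rho$ and degrees at most $D$, where $\rho,D\ge1$. The line can be partitioned into at most $3\rho^2D$ intervals, on each of which every nonzero element of $V$ has at most $\rho$ zeros.*

PROOF Take a basis $g_1,\dots,g_m$. The Wronskian $\Delta_i$ of $g_1,\dots,g_i$ is a nonzero polynomial of degree at most $iD$. Cut the line at the zeros of all the $\Delta_i$, making each zero a separate interval.

It remains to see that on an open interval where no $\Delta_i$ vanishes, a nontrivial combination has at most $m-1$ zeros. This holds for arbitrary smooth functions, by induction on $m$. Indeed, the successive Wronskians of $(g_2/g_1)',\dots,(g_m/g_1)'$ are $\Delta_i/g_1^{\,i}$. Dividing a combination by $g_1$ and differentiating loses at most one zero. ∎

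**Theorem 2.1** *If $L/\log k\to\infty$, then $\log Z(L,k)\le(1+o(1))\Phi(L,k)$. If $L/\log W\to\infty$, then $B(W,L)\le(1+o(1))W\Phi(L,W)$.*

The idea is to treat $s$ consecutive layers together. Whichever pieces of $\sigma$ are used in those layers, all their net inputs lie in one space of small dimension. Lemma 2.1 then lets us pay for the degree once, instead of $s$ times.

PROOF OF THEOREM 2.1 Fix a network with one input $x$, and regard its output unit as having a break-point at $0$. Let $P_j$ be the least size of a partition of the line into intervals on each of which every unit in the first $j$ layers uses a single piece. Then $P_0=1$, and the number of sign changes is less than $P_L$.

Fix an interval of such a partition for the first $j$ layers. On it, the outputs of those layers are polynomials in $x$ of degree at most $l^j$. Assign a piece to each unit in layers $j+1,\dots,j+s$, in all possible ways. Let $V$ be spanned by $1$ and all the resulting net inputs in those layers.

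Every element of $V$ has degree at most $l^{j+s}$ in $x$. It is also a polynomial of degree at most $l^s$ in $x$ and the at most $k$ earlier outputs. Hence

$$
\dim V\le\rho:=(k+2)^{l^s}.
$$

Subdivide the interval using Lemma 2.1, and then take the $s$ layers in order. Once the pieces in the preceding layers are fixed, the difference between a net input and a break-point is a fixed element of $V$. It vanishes identically or has at most $\rho$ zeros. Thus each layer splits each current interval into at most $3kp\rho$ intervals, and

$$
P_{j+s}\le P_j\cdot3\rho^2l^{j+s}(3kp\rho)^s.
$$

Summing logarithms over $q=\lceil L/s\rceil$ groups of layers gives

$$
\log P_L\le\frac{q(q+1)}2\,s\log l+O(q\,s\,l^s\log k).
$$

Choose $s=\lfloor\log_l(\lambda/\log^2\lambda)\rfloor$. Then $s\sim\log\lambda/\log l$, $s=o(L)$, and $s\,l^s\log k\le L/\log\lambda=o(L)$. The right side is therefore $(1+o(1))L^2\log l/(2s)$, which proves the first claim.

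For the second, note that a network has at most $W$ units. With its input and all parameters but one fixed, it is a one-input network in the remaining parameter. Suppose that this parameter shatters $m$ points, and arrange $2^m$ witnessing values in increasing order. Between consecutive values some label changes, so $2^m-1\le mZ(L,W)$. Hence $m\le(1+o(1))\Phi(L,W)$. There are at most $W$ groups. ∎

## 3 LOWER BOUND

We now show that both estimates are attained in the range (1).

**Theorem 3.1** *If (1) holds, then*

$$
\log Z(L,k)=(1+o(1))\,\Phi(L,k).
$$

*If (1) holds with $k=W$, then*

$$
B(W,L)=(1+o(1))\,\frac{WL^2(\log l)^2}{2\log(L/\log W)},
$$

*and some network with at most $W$ parameters and $L$ layers has VC dimension at least this large.*

The network works in rounds. In each it reads a digit of up to about $L\log l$ bits, by finding which term dominates in a polynomial with coefficients $y^{j^2}$, of the kind studied in [Hut23]. This polynomial has far more terms than the network has units. Lemmas 3.1 and 3.2 rewrite it as a short sum of products of $O(\lambda)$ short factors, which can be evaluated in about $\log_l\lambda$ layers. Removing the previous digit from the input takes equally long. To obtain the right constant, Lemma 3.3 performs these two tasks at the same time.

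We first need some terminology. A *label* is a finitely supported sequence $\mu=(\mu_1,\mu_2,\dots)$ of nonnegative integers, and its *weight* is $|\mu|=\sum_\alpha\alpha\mu_\alpha$. Let $\Gamma(V,\nu)$ be the directed graph on $V$ with $\nu$ edges for every ordered pair of vertices, including loops. Suppose that the vertices own disjoint sets of variables. A *contraction of weight $E$* is a function of those variables of the form

$$
\sum_{|\mu|=E}\ \prod_{v\in V}T_v(\mu|_v). \tag{2}
$$

Here $\mu$ ranges over the labelings of the edges with total weight $E$, and $\mu|_v$ lists the labels at $v$. Each $T_v(\mu|_v)$ is a real function of the variables owned by $v$.

The following form of Frijio's reduction [Fri26] halves the number of edges without increasing the weight.

**Lemma 3.1** *Let $\nu$ be even. A contraction of weight $E$ on $\Gamma(A\times A,\nu)$ is a sum of at most $(2E|A|+1)^4$ contractions of weight at most $E$ on $\Gamma(A,\nu|A|^2/2)$. In each summand, either every vertex owns the variables of the corresponding row of $A\times A$, or every vertex owns those of the corresponding column.*

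PROOF Give each end of each edge its own sequence of indeterminates, the $\alpha$-th having weight $\alpha$. For an edge with ends $a,c$,

$$
\exp\sum_{\alpha\ge1}\frac{a_\alpha c_\alpha}{\alpha}=\sum_\mu\kappa_\mu a^\mu c^\mu,
\qquad \kappa_\mu=\prod_\alpha\frac1{\alpha^{\mu_\alpha}\mu_\alpha!}. \tag{3}
$$

A monomial in the indeterminates at $v$ specifies a label for each end at $v$. Map it to the corresponding value of $T_v$, divided by the factors $\kappa_\mu$ of the outgoing ends. Map it to zero if the two ends of a loop disagree. Extending multiplicatively across vertices, and then linearly, gives a map $\mathcal T$. The contraction (2) is $\mathcal T$ applied to the part of weight $2E$ in the product of (3) over all edges.

Divide each set of $\nu$ parallel edges into numbered pairs. For each pair number, match the first edge from $(i,j)$ to $(i',j')$ with the second edge from $(i,j')$ to $(i',j)$. Call the ends of the former $a,c$ and those of the latter $b,d$. Then $a,b$ lie in row $i$ and $c,d$ in row $i'$, while $a,d$ lie in column $j$ and $c,b$ in column $j'$.

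For $\alpha,\beta\ge1$ define

$$
B_{\alpha\beta}(z)=[x^\beta]\,\psi(x)^\alpha,\qquad \psi(x)=\frac{1-x}{1-zx}.
$$

This is a polynomial of degree at most $\beta$ that vanishes at $z=1$. Take formal logarithms in the identity

$$
1-z\psi(x)\psi(y)=\frac{(1-z)(1-zxy)}{(1-zx)(1-zy)}
$$

and compare the coefficients of $x^\alpha y^\beta$. This gives

$$
\sum_{\gamma\ge1}\frac{z^\gamma}{\gamma}B_{\gamma\alpha}(z)B_{\gamma\beta}(z)=\frac{z^\alpha}{\alpha}\,\mathbf 1_{\alpha=\beta}. \tag{4}
$$

Set

$$
\ell_\gamma(a,b)=a_\gamma+\sum_\beta B_{\gamma\beta}(z)b_\beta,\qquad
R(a,b)=\sum_{\alpha,\beta}\frac{z^\beta}{\alpha}B_{\alpha\beta}(1/z)\,a_\alpha b_\beta,
$$

and associate with each matched pair of edges the quadratic form

$$
Q_z=\sum_\gamma\frac{z^\gamma}{\gamma}\,\ell_\gamma(a,b)\,\ell_\gamma(c,d)+R(a,b)+R(c,d). \tag{5}
$$

By (4),

$$
\begin{aligned}
Q_z={}&\sum_\alpha\frac{z^\alpha}{\alpha}(a_\alpha c_\alpha+b_\alpha d_\alpha)
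+\sum_{\alpha,\beta}\frac{z^\alpha}{\alpha}B_{\alpha\beta}(z)(a_\alpha d_\beta+c_\alpha b_\beta)\\
&+\sum_{\alpha,\beta}\frac{z^\beta}{\alpha}B_{\alpha\beta}(1/z)(a_\alpha b_\beta+c_\alpha d_\beta).
\end{aligned}
$$

Three facts can be read from this expression. At $z=1$ only the first sum survives. The coefficient $\varphi(z)$ of a monomial of weight $\omega$ is a polynomial of degree at most $\omega$. Replacing every such coefficient by $z^\omega\varphi(1/z)$ has the same effect as interchanging $b$ and $d$.

Consequently the part of weight $2E$ in $\prod\exp Q_z$, the product being over the matched pairs, has the form $\sum_{s=0}^{2E}F_sz^s$. The contraction equals $\sum_s\mathcal TF_s$, and

$$
F_s(a,b,c,d)=F_{2E-s}(a,d,c,b), \tag{6}
$$

where the interchange is made in all pairs at once.

Suppose that $s\le E$. Regard each matched pair as one new edge from row $i$ to row $i'$. These edges form $\Gamma(A,\nu|A|^2/2)$. Expanding the exponential of the first sum in (5) as in (3) gives

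$$
\prod\exp Q_z=\sum_\mu z^{|\mu|}\prod_{i\in A}G_i(\mu|_i).
$$

Here $\mu$ labels the new edges, and $G_i(\mu|_i)$ is a formal power series in $z$ and the indeterminates of row $i$. Multiply its part of weight $\omega$ by $w^\omega$, discard the terms of degree above $2E$ in $z$ or $w$, and apply the maps belonging to the vertices of row $i$. Call the resulting polynomial $g_i(\mu|_i;z,w)$. Then

$$
\mathcal TF_s=\sum_{E'=0}^{s}\ [z^{s-E'}w^{2E}]\sum_{|\mu|=E'}\ \prod_{i\in A}g_i(\mu|_i;z,w).
$$

The inner sum has degree at most $2E|A|$ in each of $z,w$. By interpolation, the indicated coefficient is a linear combination of $(2E|A|+1)^2$ of its values. Each value is a contraction of weight $E'\le E$ on the rows.

For $s>E$, equation (6) gives the same conclusion with columns. In all there are at most $(2E+1)(E+1)(2E|A|+1)^2$ summands. ∎

For an integer $j\ge0$ and a set $I$ of bit positions, let $j_I$ be the integer obtained by setting the bits outside $I$ to zero.

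**Lemma 3.2** *Let $r\ge2$ be even, let $d$ be a power of two, and suppose that $r^d\le n^{1/4}$. There are $d$ partitions of $\{0,\dots,n-1\}$, each into $r$ possibly empty blocks of size at most $2n/r$, with the following property. For all $y>0$ and $N\in\mathbf R$, the function*

$$
\Theta(j,h)=y^{\,j^2+2Nhj},\qquad 0\le j,h<2^n,
$$

*is a sum of $2^{O(n/\sqrt d)}$ products $\prod_IA_I(j_I,h_I)$ of real functions. Each product runs over the blocks of one of the partitions, and the implied constant is absolute.*

PROOF Put $K=r^d$ and $w=\lceil n/K^2\rceil$. Write

$$
j=\sum_{v,q=0}^{K-1}j_{vq}\,2^{w(v+Kq)},\qquad 0\le j_{vq}<2^w,
$$

and define $J_v(\zeta)=\sum_qj_{vq}\zeta^q$ and $J=\sum_v2^{wv}J_v$. Then $j=J(2^{wK})$. Define $H_v$ and $H$ from $h$ in the same way. Since $J^2+2NHJ$ has degree below $2K$, interpolation gives constants $\gamma_\zeta$ such that

$$
j^2+2Nhj=\sum_{\zeta=0}^{2K-1}\gamma_\zeta\bigl(J(\zeta)^2+2NH(\zeta)J(\zeta)\bigr). \tag{7}
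$$

We express $\Theta$ as a contraction on $K$ vertices with two edges for each ordered pair, so with $M=2K^2$ edges. Vertex $v$ owns the bits appearing in $J_v$ and $H_v$. The two edges from $v$ to $v'$ are to carry $(J_v(\zeta),H_v(\zeta))$ for $\zeta=v'$ and $\zeta=v'+K$.

Such a message has $m=2(w+\lceil K\log 2K\rceil)$ bits. Encode it in $\mu_2,\dots,\mu_{m+1}$, and choose $\mu_1$ so that the label has weight $(m+1)^2$. Let $T_v$ vanish unless all its labels encode messages and its outgoing messages are correct. Otherwise, let it be $y$ raised to the sum of the terms $\zeta=v,\ v+K$ in (7), computed from the incoming messages. Exactly one labeling contributes, so $\Theta$ is a contraction of weight $E=M(m+1)^2$. Moreover,

$$
M(m+1)=O(n+K^3\log K)=O(n).
$$

Identify the vertices with $\{1,\dots,r\}^d$ and apply Lemma 3.1 a total of $\log d$ times. The edge multiplicities remain even. We obtain $2^{O(\log d\log n)}$ contractions, each with $r$ vertices, $M/d$ edges and weight at most $E$. In each of them the original vertices are grouped according to one of their $d$ coordinates. These groupings give the required partitions, with blocks of size at most $K^2w/r\le2n/r$.

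It remains to count the labelings in one of these contractions. For $\theta>0$, the sum of $e^{-\theta|\mu|}$ over single labels is

$$
\prod_{\alpha\ge1}(1-e^{-\theta\alpha})^{-1}\le e^{\pi^2/(6\theta)}.
$$

The number of labelings is thus at most $\exp(\theta E+\pi^2M/(6d\theta))$. For the best $\theta$ this is at most $2^{4\sqrt{EM/d}}=2^{O(n/\sqrt d)}$. Since $d\le\log n$, the number of contractions is absorbed in the same bound. ∎

It is convenient to describe the extraction first by a layered *circuit* with two kinds of gates. A threshold gate takes the sign of an affine function of the inputs and of gates in lower layers. A product gate multiplies at most $l$ such affine functions.

**Lemma 3.3** *Let $n,r,d$ be as in Lemma 3.2, let $T\ge1$, and put*

$$
s=\lceil\log_lr\rceil+3,\qquad n_t=\min\{n,\lfloor(t-1)s\log l\rfloor\}.
$$

*The tuples $(h_1,\dots,h_T)$ of integers $0\le h_t<2^{n_t}$ can be encoded by real numbers $x$, increasing in lexicographic order, so that one circuit recovers all their bits from $x$. The circuit has $Ts$ layers and at most $T\,2^{O(n/r+n/\sqrt d)}$ gates. On these inputs no threshold gate has argument zero.*

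PROOF Let $N=2^{n+2}$, $S_t=4N^{T-t}$ and $h_0=0$. For $0\le t\le T$ define

$$
u_t=\sum_{t'\ge t}h_{t'}S_{t'},\qquad x=4^{u_0},\qquad c_t=4^{u_t-u_0}.
$$

The encoding $x$ is increasing as required. Also $xc_t=4^{u_t}$, $c_0=1$, and

$$
c_t=c_{t-1}\,4^{-h_{t-1}S_{t-1}}. \tag{8}
$$

We first give a test for one bit of $h_t$. Let $\varepsilon(j)$ be $1$ if the corresponding bit of $j$ is set, and $-1$ otherwise. With $X=xc_{t-1}$ and $y=2^{-S_t}$, consider

$$
P=\sum_{0\le j<2^{n_t}}\varepsilon(j)\,X^j\,\Theta(j,h_{t-1})
=\sum_{0\le j<2^{n_t}}\varepsilon(j)\,2^{\,2ju_t-S_tj^2}. \tag{9}
$$

The second equality uses $u_{t-1}=u_t+Nh_{t-1}S_t$. We have $u_t/S_t=h_t+\eta$ with $0\le\eta\le1/4$. Relative to the term $j=h_t$, the term $j=h_t+i$ therefore has magnitude

$$
2^{-S_t(i^2-2i\eta)}\le4^{-|i|}.
$$

These ratios sum to at most $2/3$ over $i\ne0$. Hence $P\ne0$, and $\mathrm{sgn}(P)$ is the desired bit.

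We next arrange for the powers of $x$. Let $\mathcal A$ be the set of all integers $j_I$, where $I$ is a block of one of the partitions in Lemma 3.2. Then $|\mathcal A|\le dr\,2^{2n/r}$. An integer $a$ is a sum of $l$ numbers from $\{\lfloor a/l\rfloor,\lceil a/l\rceil\}$. Iterating this shows that, for $a\ge1$, the power $x^a$ can be computed in $\lceil\log_la\rceil$ layers with at most two gates in each. We compute it in this way for every $a\in\mathcal A$.

Round $t$ occupies layers $\tau+1,\dots,\tau+s$, where $\tau=(t-1)s$. By induction, the bits of $h_{t-1}$ and the numbers $c_{t-1}^{\,a}$, $a\in\mathcal A$, are available after layer $\tau$. So are the powers $x^a$ with $a\in\mathcal A$ and $a<2^{n_t}$, because $2^{n_t}\le l^\tau$.

In layer $\tau+1$ we form $X^a=x^ac_{t-1}^{\,a}$ for these $a$. In the same layer, threshold gates with half-integer arguments compute all the indicators

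$$
\delta_{I,b}=\mathbf 1[(h_{t-1})_I=b].
$$

In layer $\tau+2$ we form the products $\delta_{I,b}X^a$.

Now substitute the decomposition of Lemma 3.2 into (9). The sign $\varepsilon(j)$, the power $X^j$ and the condition $j<2^{n_t}$ all factor over the blocks of any partition. Thus $P$ is a sum of $2^{O(n/\sqrt d)}$ products of $r$ factors, each a fixed linear combination of the numbers $\delta_{I,b}X^a$. The products take $\lceil\log_lr\rceil$ layers, and one threshold layer completes the round. This is done for all bits of $h_t$ in parallel.

During the same layers we carry out the update (8). Using any one of the partitions,

$$
c_t^{\,a}=c_{t-1}^{\,a}\prod_I\Bigl(\sum_b4^{-abS_{t-1}}\delta_{I,b}\Bigr)\qquad(a\in\mathcal A).
$$

These values are ready after layer $\tau+\lceil\log_lr\rceil+2$, which completes the induction.

Each round uses at most $n^{O(1)}\bigl(2^{4n/r}+2^{O(n/\sqrt d)}\bigr)$ gates, and so does the computation of all the powers of $x$. Since $d\le\log n$, this gives the stated size. ∎

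PROOF OF THEOREM 3.1 By Theorem 2.1, only the lower bounds are needed. Let $C$ be a large constant depending on $l$. Take $n=\lceil L\log l\rceil$ and $r=2\lceil C\lambda\rceil$, and let $d$ be the least power of two with $d\ge C^2\lambda^2$. By (1),

$$
d\log r=O(\lambda^2\log\lambda)=o(\log n),
$$

so eventually $r^d\le n^{1/4}$. Apply Lemma 3.3 with $T=\lfloor(L-3)/s\rfloor$. Since $n/r+n/\sqrt d=O((\log k)/C)$, we can choose $C$ so that the circuit has at most $Lk^{1/5}$ gates. Here $L=k^{o(1)}$ and $s\sim\log\lambda/\log l$. The number of bits recovered is

$$
D=\sum_{t=1}^Tn_t=(1+o(1))\frac{L^2\log l}{2s}=(1+o(1))\,\Phi(L,k).
$$

For the first claim, output the last bit of $h_T$ minus $1/2$. Its sign alternates along the $2^D$ encodings, which gives $2^D-1$ sign changes.

For the second, take $k=W$ and inputs $(z,v)\in\mathbf R^m\times\mathbf R^D$, where $z$ and $v$ are standard basis vectors. A first layer with a single gate computes $x=\sum_i\theta_iz_i$, and the circuit extracts bits $b_1,\dots,b_D$ from it. Two further layers compute $\sum_qv_qb_q-1/2$. Each $\theta_i$ can encode any labeling of the $D$ points with $z_i=1$, and it affects no other point. So $mD$ points are shattered by bit extraction, using at most $L$ layers.

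It remains to replace the gates by units with activation $\sigma$. A product gate can be padded with factors equal to $1$, and

$$
z_1\cdots z_l=\frac1{2^l\,l!}\sum_{\epsilon\in\{\pm1\}^l}\epsilon_1\cdots\epsilon_l\,(\epsilon_1z_1+\dots+\epsilon_lz_l)^l.
$$

Let $\xi$ be interior to a piece of degree $l$, with leading coefficient $c$. For $z$ in any bounded set and all small $\eta>0$,

$$
\sum_{i=0}^l(-1)^{l-i}\binom li\sigma(\xi+i\eta z)=c\,l!\,\eta^lz^l.
$$

For threshold gates, choose a break-point $t$ whose adjacent polynomials $\phi_-,\phi_+$ differ, and choose $j\le l$ with $\phi_-^{(j)}(t)\ne\phi_+^{(j)}(t)$. As $\eta\to0^+$,

$$
\eta^{-2j}\sum_{i=0}^j(-1)^{j-i}\binom ji\sigma(t+\eta z+i\eta^2)\longrightarrow\phi_\pm^{(j)}(t),
$$

uniformly on compact subsets of $\{\pm z>0\}$. An affine function of the left side therefore converges to $\mathrm{sgn}(z)$. Finally, replace the gate $\sum_i\theta_iz_i$ by

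$$
\frac{\sigma\bigl(\xi'+\eta\sum_i\theta_iz_i\bigr)-\sigma(\xi')}{\eta\,\sigma'(\xi')},
$$

where $\xi'$ is interior to a piece and $\sigma'(\xi')\ne0$. This uses a single unit, so each group still depends on a single weight, namely $\eta\theta_i$.

Each gate has now become an affine combination of $O(1)$ units in the same layer. These combinations are absorbed into the net inputs of later units. Only finitely many inputs and encodings are used, and no threshold argument vanishes on them. By induction on the layers, all values converge to those of the circuit as $\eta\to0^+$. One sufficiently small $\eta$ thus preserves every output sign.

The resulting networks have at most $k^{1/3}$ units, which proves the first claim. In the second network there are $O(W^{2/3})$ parameters besides the weights $\eta\theta_i$. We may therefore take $m=W-O(W^{2/3})$, and $mD=(1+o(1))W\Phi(L,W)$. ∎

## References

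[BHLM19] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

[BMM98] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.

[Cla26] Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, Hexagon 2610.00577v1, Appendix B, 2026. Cited here through [Fri26].

[Fri26] D. Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731, 2026.

[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[Hut23] J. I. Hutchinson. On a remarkable class of entire functions. *Transactions of the American Mathematical Society*, 25:325–332, 1923.

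[KPT15] P. Koiran, N. Portier, and S. Tavenas. A Wronskian approach to the real $\tau$-conjecture. *Journal of Symbolic Computation*, 68:195–214, 2015.

[KS97] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198, 1997.

[Pol22] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, 24:312–324, 1922.

[Sak99] A. Sakurai. Tight bounds for the VC-dimension of piecewise polynomial networks. In *Advances in Neural Information Processing Systems*, volume 11. MIT Press, 1999.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016. arXiv:1602.04485.
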